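# A DIMENSION COUNT FOR COZY VECTORS IN THE CENTRAL MEAN SUBSPACE

Claude

*Autonomous unpublished manuscript*

Cook and Li (2002) showed that covariances between the standardized predictors and certain constructed responses, called COZY vectors, lie in the central mean subspace (CMS), provided the conditional mean of the predictors given the reduced predictor is linear in the latter. In this note we prove their theorem by counting dimensions. If the CMS has dimension $k$, the COZY vectors are confined to the span of $k$ vectors, and they include a basis of the CMS. The proof needs no preliminary lemma and never identifies the conditional mean as a projection. It requires of the response only that it and the product defining the COZY vector be integrable. It also shows that the COZY vectors fill the CMS, and a short addition shows that the linearity condition is necessary.

*Key words and phrases.* Central mean subspace, iterative Hessian transformation, linearity condition, pHd, regression.

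## 1. Introduction

A regression of a scalar response $Y$ on a $p\times1$ predictor $\mathbf X$ is much easier to study when its mean function depends on only a few linear combinations of the predictors. The *central mean subspace* (CMS) of Cook and Li (2002) records which combinations are needed. Under conditions on the distribution of $\mathbf X$, vectors in it can be found without a model by ordinary least squares [OLS; Li and Duan (1989)], principal Hessian directions [pHd; Li (1992)] and iterative Hessian transformation [IHT; Cook and Li (2002, 2004)].

The main result of Cook and Li (2002) is their Theorem 3, which defines the class of COZY vectors and justifies IHT. Their proof is brief, but it draws on two other results. One is their Proposition 1, which converts a conditional independence into a statement about the mean function by calculating conditional covariances. The other is a projection identity for linear conditional means, quoted from Cook (1998, page 57). The self-contained arguments known to us all establish this identity in some form before using it. Our purpose is to show that the identity can be bypassed, and that the needed part of the proposition takes one line.

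In Section 2 we fix the setting. In Section 3 we state the theorem and its consequence for IHT, and we recover the other two theorems of Cook and Li, also without the projection identity. In Section 4 we show that the linearity condition cannot be weakened. Section 5 compares the argument with earlier ones. The proofs are collected in the Appendix.

## 2. Mean dimension-reduction subspaces and linearity

**2.1. Overview of the CMS.** Throughout, $Y$ is integrable and $\mathbf Z$ is the standardized predictor, so that $\mathrm E(\mathbf Z)=\mathbf 0$ and $\mathrm E(\mathbf Z\mathbf Z^T)=\mathbf I_p$. We write $\mathcal S(\mathbf B)$ for the column space of a matrix $\mathbf B$. Relations between random variables hold with probability 1. Let $\boldsymbol\gamma=(\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_k)$ be a $p\times k$ matrix of rank $k$, and put

$$m=\mathrm E(Y|\mathbf Z),\qquad \mathbf W=\boldsymbol\gamma^T\mathbf Z .$$

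We call $\mathbf W$ the reduced predictor.

DEFINITION 1 [Cook and Li (2002)]. $\mathcal S(\boldsymbol\gamma)$ is a *mean dimension-reduction subspace* if $Y\perp\!\!\!\perp m\mid\mathbf W$. A mean dimension-reduction subspace that is contained in every other one is the CMS, written $\mathcal S_{\mathrm E(Y|Z)}$.

Minimality plays no part in the proofs. We therefore state the results for an arbitrary mean dimension-reduction subspace, which may be taken to be the CMS whenever the CMS exists.

**2.2. Conditions on the predictors.** Two standard conditions will appear:

C.1: $\mathrm E(\mathbf Z|\mathbf W)=\mathbf A\mathbf W$ for some nonrandom $p\times k$ matrix $\mathbf A$.

C.2: every entry of $\mathrm{Var}(\mathbf Z|\mathbf W)$ is uncorrelated with $Y$.

Condition C.1 is the linearity condition of Li (1991). An intercept would vanish, since $\mathbf Z$ is centered. Cook and Li describe their condition as linearity in $\mathbf Z$, and explain in their Section 4.1 that it amounts to the *projection identity*

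$$\mathrm E(\mathbf Z|\mathbf W)=\mathbf P_\gamma\mathbf Z,\qquad \mathbf P_\gamma=\boldsymbol\gamma(\boldsymbol\gamma^T\boldsymbol\gamma)^{-1}\boldsymbol\gamma^T. \tag{2.1}$$

This implies C.1. We assume only C.1, with $\mathbf A$ unspecified, and return to the wording in Section 4.2. Condition C.2 is needed only for pHd.

## 3. Vectors in the central mean subspace

**3.1. Population structure.** A *COZY vector* is a vector $\mathrm E\{(UY+V)\mathbf Z\}$, where $U$ and $V$ are real-valued measurable functions of $\mathbf W$ such that $(UY+V)\mathbf Z$ is integrable. Let $\mathcal C$ be the set of all COZY vectors.

THEOREM 1. *Suppose that $\mathcal S(\boldsymbol\gamma)$ is a mean dimension-reduction subspace and that* C.1 *holds. Then $\mathcal C=\mathcal S(\boldsymbol\gamma)$. In particular, if $\boldsymbol\gamma$ is a basis for the CMS, every COZY vector lies in $\mathcal S_{\mathrm E(Y|Z)}$.*

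The last sentence is Theorem 3 of Cook and Li (2002). The idea of the proof is to consider the whole class at once. Conditioning places every COZY vector in $\mathcal S(\mathbf A)$, and the columns of $\boldsymbol\gamma$ are themselves COZY vectors. Thus

$$\mathcal S(\boldsymbol\gamma)\subseteq\mathcal C\subseteq\mathcal S(\mathbf A). \tag{3.1}$$

The space on the left has dimension $k$, and the space on the right has dimension at most $k$. All we need to know about $\mathbf A$ is how many columns it has.

**3.2. Iterative Hessian transformation.** When the expectations exist, define

$$\boldsymbol\beta_{yz}=\mathrm E(Y\mathbf Z),\qquad \boldsymbol\Sigma_{yzz}=\mathrm E\{(Y-\mathrm E(Y))\mathbf Z\mathbf Z^T\},\qquad \boldsymbol\Sigma_{rzz}=\mathrm E(r\mathbf Z\mathbf Z^T),$$

where $r=Y-\mathrm E(Y)-\boldsymbol\beta_{yz}^T\mathbf Z$ is the OLS residual.

COROLLARY 1. *Assume the conditions of Theorem* 1 *and $\mathrm E(|Y|\,\|\mathbf Z\|^2)<\infty$. Then $\boldsymbol\Sigma_{yzz}^j\boldsymbol\beta_{yz}\in\mathcal S(\boldsymbol\gamma)$ for $j=0,1,\dots$. If also $\mathrm E\|\mathbf Z\|^3<\infty$, the same holds with $\boldsymbol\Sigma_{rzz}$ in place of $\boldsymbol\Sigma_{yzz}$.*

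This is Corollary 2 of Cook and Li (2002). We derive it from the invariance of $\mathcal S(\boldsymbol\gamma)$ under the two matrices, a formulation taken from Cook and Li (2004).

**3.3. Objective functions and pHd.** Theorems 1 and 2 of Cook and Li (2002) can also be proved without (2.1). Let $\phi$ be strictly convex on an interval, possibly the whole line, and equal to $+\infty$ outside it. Define

$$R(a,\mathbf b)=\mathrm E\{-Y(a+\mathbf b^T\mathbf Z)+\phi(a+\mathbf b^T\mathbf Z)\}.$$

PROPOSITION 1. *Assume the conditions of Theorem* 1.

(i) *If $Y\mathbf Z$ is integrable and $R$ attains a finite minimum at $(\alpha,\boldsymbol\beta)$, then $\boldsymbol\beta\in\mathcal S(\boldsymbol\gamma)$.*

(ii) *If $\mathrm E(|Y|\,\|\mathbf Z\|^2)<\infty$ and* C.2 *holds, then $\mathcal S(\boldsymbol\beta_{yz},\boldsymbol\Sigma_{yzz})\subseteq\mathcal S(\boldsymbol\gamma)$.*

Apart from avoiding (2.1), our proofs of these two statements follow Cook and Li. The use of Jensen's inequality in (i) goes back to Li and Duan (1989).

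## 4. The role of the linearity condition

**4.1. COZY vectors without linearity.** Let $\mathcal M$ be the smallest subspace of $\mathbb R^p$ that contains $\mathrm E(\mathbf Z|\mathbf W)$ with probability 1. The next proposition describes the COZY class when C.1 is not assumed.

PROPOSITION 2. *Suppose that $\mathcal S(\boldsymbol\gamma)$ is a mean dimension-reduction subspace. Then $\mathcal S(\boldsymbol\gamma)\subseteq\mathcal C=\mathcal M$. Moreover, $\mathcal C=\mathcal S(\boldsymbol\gamma)$ if and only if* C.1 *holds, and in that case* (2.1) *holds.*

Any hypothesis that places all COZY vectors in the CMS must therefore imply C.1, so nothing has been lost in our statement of Theorem 1. The projection identity now appears as a consequence of the theorem.

**4.2. Illustration.** It matters that linearity refers to $\mathbf W$. The weaker requirement that $\mathrm E(\mathbf Z|\mathbf W)=\mathbf M\mathbf Z$ for some $p\times p$ matrix $\mathbf M$ is not enough. To see this, let $\xi$ be standard normal and take

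$$\mathbf Z=\bigl(\xi,\ (\xi^2-1)/\sqrt2\,\bigr)^T,\qquad Y=\xi .$$

Here $m=Y$, so a subspace satisfies Definition 1 exactly when its reduced predictor determines $\xi$. A linear combination of $\mathbf Z$ with nonzero second coefficient is a function of $|\xi-c|$ for some constant $c$, and does not determine $\xi$. Hence the CMS exists and is spanned by $\boldsymbol\gamma=(1,0)^T$.

Now $\mathrm E(\mathbf Z|\mathbf W)=\mathbf Z$, so the weaker requirement holds with $\mathbf M=\mathbf I_2$. Yet the choice $U=\xi$, $V=0$ gives the COZY vector $\mathrm E(\xi^2\mathbf Z)=(0,\sqrt2)^T$, which is orthogonal to the CMS.

## 5. Discussion

**5.1. Comparing the proofs.** Written out in full, the proof of Cook and Li (2002) has three parts.

(a) Definition 1 is shown to make $m$ a function of $\mathbf W$. This is done by rewriting $\mathrm{Cov}(Y,m|\mathbf W)$ as $\mathrm{Var}(m|\mathbf W)$, which uses second moments of the response.

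(b) The projection identity is derived from C.1. One may solve the normal equations for $\mathbf A$ [see Li (2018, Chapter 1)]. Alternatively, as in Li (1991), one may show that $\mathrm E(\mathbf q^T\mathbf Z|\mathbf W)$ has zero second moment when $\mathbf q\perp\mathcal S(\boldsymbol\gamma)$.

(c) The COZY vector is evaluated by conditioning on $\mathbf Z$ and then on $\mathbf W$.

Some later accounts build (a) into the definition [Cook and Li (2004)] or take the conclusion of (b) as the assumption [Portier and Delyon (2011)]. Those conventions move the work into the hypotheses.

We keep (c), which is due to Cook and Li. Part (a) becomes a single chain of equalities that uses only the first moment of $Y$. Part (b) is no longer a separate argument, because the special case $U=0$, $V=\boldsymbol\gamma_j^T\mathbf Z$ of (c) already supplies what is needed. That case involves the same covariances as the normal equations, but we never solve them, and no matrix inverse, projection or orthogonal complement enters. The original argument was short, so the saving is modest: a theorem resting on two auxiliary results now has one direct proof of a few lines.

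**5.2. Related ideas.** The ingredients of Proposition 2 are familiar. To our recollection, Cook (1998, Chapter 11) uses the span of $\mathrm E(\mathbf Z|\mathbf W)$ to bound the target of sliced inverse regression when linearity fails. Portier and Delyon (2011) span the central subspace by covariances with test functions, and their Remark 1 verifies linearity by testing against functions of the reduced predictor. We have not seen the count (3.1) used to prove the COZY theorem, although so elementary a step may have been noticed before.

## APPENDIX: PROOFS

We use the tower property, the fact that $Y\perp\!\!\!\perp m\mid\mathbf W$ implies $\mathrm E(Y|m,\mathbf W)=\mathrm E(Y|\mathbf W)$, and the usual rule for taking out what is known. The last says that $\mathrm E(F\xi+G|\mathcal G)=F\,\mathrm E(\xi|\mathcal G)+G$ when $F$ and $G$ are $\mathcal G$-measurable and both $\xi$ and $F\xi+G$ are integrable. It needs no moments of $F$ or $G$, as is seen by restricting to the events $\{|F|+|G|\le n\}\in\mathcal G$.

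PROOF OF THEOREM 1. Since $m$ and $\mathbf W$ are functions of $\mathbf Z$, the tower property and Definition 1 give

$$m=\mathrm E(Y|m,\mathbf W)=\mathrm E(Y|\mathbf W).$$

So $h=Um+V$ is a function of $\mathbf W$. Conditioning on $\mathbf Z$ and then on $\mathbf W$,

$$\mathrm E\{(UY+V)\mathbf Z\}=\mathrm E(h\mathbf Z)=\mathrm E\{h\,\mathrm E(\mathbf Z|\mathbf W)\}. \tag{A.1}$$

Each integrand is a conditional expectation of the one before, and so is integrable. By C.1 the last integrand takes its values in $\mathcal S(\mathbf A)$, whence $\mathcal C\subseteq\mathcal S(\mathbf A)$.

The choice $U=0$, $V=\mathbf v^T\mathbf Z$ with $\mathbf v\in\mathcal S(\boldsymbol\gamma)$ gives the COZY vector $\mathrm E(\mathbf Z\mathbf Z^T)\mathbf v=\mathbf v$. Thus $\mathcal S(\boldsymbol\gamma)\subseteq\mathcal C\subseteq\mathcal S(\mathbf A)$. As $\boldsymbol\gamma$ has rank $k$ and $\mathbf A$ has only $k$ columns, the three sets coincide. $\square$

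PROOF OF COROLLARY 1. The moment assumptions make all the products below integrable. Taking $U=1$ and $V=0$ gives $\boldsymbol\beta_{yz}\in\mathcal S(\boldsymbol\gamma)$. For $\mathbf v\in\mathcal S(\boldsymbol\gamma)$, take $U=\mathbf v^T\mathbf Z$. Then $V=-U\,\mathrm E(Y)$ yields the COZY vector $\boldsymbol\Sigma_{yzz}\mathbf v$, and $V=-U\{\mathrm E(Y)+\boldsymbol\beta_{yz}^T\mathbf Z\}$ yields $\boldsymbol\Sigma_{rzz}\mathbf v$. Each matrix therefore maps $\mathcal S(\boldsymbol\gamma)$ into itself, and the result follows by induction. $\square$

PROOF OF PROPOSITION 1. The proof of Theorem 1 showed that $m$ is a function of $\mathbf W$ and that $\mathcal S(\mathbf A)=\mathcal S(\boldsymbol\gamma)$.

(i) Put $\mathbf b=\boldsymbol\gamma\mathbf A^T\boldsymbol\beta\in\mathcal S(\boldsymbol\gamma)$, so that $\mathbf b^T\mathbf Z=\mathrm E(\boldsymbol\beta^T\mathbf Z|\mathbf W)$. Then

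$$\mathrm E(Y\boldsymbol\beta^T\mathbf Z)=\mathrm E(m\boldsymbol\beta^T\mathbf Z)=\mathrm E(m\mathbf b^T\mathbf Z)=\mathrm E(Y\mathbf b^T\mathbf Z).$$

By the conditional Jensen inequality, $\mathrm E\phi(\alpha+\mathbf b^T\mathbf Z)\le\mathrm E\phi(\alpha+\boldsymbol\beta^T\mathbf Z)$. Hence $(\alpha,\mathbf b)$ also minimizes $R$. Since $\phi$ is strictly convex and $\mathrm{Var}(\mathbf Z)=\mathbf I_p$, the function $R$ is strictly convex where it is finite. Thus $\boldsymbol\beta=\mathbf b$.

(ii) Corollary 1 covers $\boldsymbol\beta_{yz}$. With $m_0=m-\mathrm E(Y)$, conditioning on $\mathbf Z$ and then on $\mathbf W$ gives

$$\boldsymbol\Sigma_{yzz}=\mathrm E\{m_0\,\mathrm E(\mathbf Z\mathbf Z^T|\mathbf W)\}=\mathrm E\{m_0(\mathbf A\mathbf W)(\mathbf A\mathbf W)^T\}+\mathrm E\{m_0\mathrm{Var}(\mathbf Z|\mathbf W)\}.$$

The columns of the first term lie in $\mathcal S(\mathbf A)=\mathcal S(\boldsymbol\gamma)$. The second term equals $\mathrm E\{(Y-\mathrm E(Y))\mathrm{Var}(\mathbf Z|\mathbf W)\}$, which vanishes by C.2. $\square$

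PROOF OF PROPOSITION 2. Neither (A.1) nor the inclusion $\mathcal S(\boldsymbol\gamma)\subseteq\mathcal C$ used C.1. Hence $\mathcal S(\boldsymbol\gamma)\subseteq\mathcal C\subseteq\mathcal M$.

The admissible pairs $(U,V)$ form a linear space, so $\mathcal C$ is a subspace. For $\mathbf q\perp\mathcal C$, take $U=0$ and $V=\operatorname{sign}\mathrm E(\mathbf q^T\mathbf Z|\mathbf W)$ to obtain

$$0=\mathrm E(V\mathbf q^T\mathbf Z)=\mathrm E\,|\mathbf q^T\mathrm E(\mathbf Z|\mathbf W)| .$$

Letting $\mathbf q$ run through a basis of $\mathcal C^\perp$ shows that $\mathrm E(\mathbf Z|\mathbf W)\in\mathcal C$. Therefore $\mathcal M=\mathcal C$.

If C.1 holds, then $\mathcal C=\mathcal S(\boldsymbol\gamma)$ by Theorem 1. Conversely, if $\mathcal C=\mathcal S(\boldsymbol\gamma)$, then $\mathrm E(\mathbf Z|\mathbf W)\in\mathcal S(\boldsymbol\gamma)$ and

$$\mathrm E(\mathbf Z|\mathbf W)=\mathbf P_\gamma\mathrm E(\mathbf Z|\mathbf W)=\mathrm E(\mathbf P_\gamma\mathbf Z|\mathbf W)=\mathbf P_\gamma\mathbf Z .$$

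This is (2.1), which implies C.1. $\square$
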